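# A Reparametrized ADMM Converges Linearly to the Global Optimum of Regular Nonconvex Chain Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Zhao introduced neADMM for separable problems whose blocks are joined in a chain by nonlinear equality constraints. They stated that it reaches the global optimum at a sublinear rate if the data satisfy convexity conditions and the Lagrangian has a saddle point. We show that this statement fails, and we obtain a linear rate without either hypothesis. Our method keeps the neADMM sweep and adds one subproblem per block, which moves cost between neighboring blocks and selects the penalty. We assume lower semicontinuous costs with bounded domains, continuous constraint maps, exact global solution of the block subproblems, and a second-order expansion of the perturbed optimal value. For semialgebraic data, the last condition holds after almost every feasible shift of the constraints and tilt of the objective. From any starting point in the domain and any initial penalty, the residuals, the error in the globally optimal value and the multiplier error converge to zero linearly. They exceed $\varepsilon$ in only $O(\log(1/\varepsilon))$ iterations. If the original Lagrangian also has a saddle point with quadratic growth, unmodified neADMM converges linearly below a sharp penalty threshold.

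## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) is widely used in large-scale optimization because it replaces one coupled problem by a sequence of small ones. Its classical theory covers convex objectives and linear constraints [2]. Spheres, nonlinear dynamics and logical rules fall outside this theory. To treat such constraints, Wang and Zhao [1] considered

$$
\text{minimize } F(x)=\sum_{i=1}^{n+1}F_i(x_i)\quad\text{subject to}\quad f_{2e-1}(x_e)=f_{2e}(x_{e+1}),\quad e=1,\dots,n. \tag{1}
$$

Their main theorem assumes convex $F_i$ and $f_{2e-1}$, concave $f_{2e}$, and a saddle point of the Lagrangian. It asserts residual, objective and dual convergence of their method, neADMM, and is accompanied by $O(1/k)$ rates. These hypotheses do not suffice (Example 1). Moreover, nonconvex problems often have no saddle point.

Later work has mostly aimed at stationary points. For linear coupling, see [3] and the recent fixed-penalty $O(\varepsilon^{-2})$ bound of [4]. For nonlinear coupling, [5, 6] obtain $O(\varepsilon^{-2})$ bounds when a smooth block enters the constraints linearly. The bounds in [7] range from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-2})$, depending on the assumptions. The linear rates available under Kurdyka–Łojasiewicz conditions [4, 6] also concern stationary points, and the analysis in [8] is local. Global optimality is known for convex problems with nonlinear constraints [9] and for mixed-integer linear programs [10].

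Another line of work reduces the duality gap by using functions as multipliers. This has been done for continuous graphical models [11, 12] and, through redundant monomial constraints, for integer programs [13]. Related decompositions underlie sparse polynomial optimization [14, 15]. We take the idea of nonlinear multipliers from these works. To our knowledge, none of them gives an ADMM whose iterates approach a global optimum at a linear rate.

Our contributions are the following. Throughout, domains are bounded and block subproblems are solved globally.

- **Linear convergence to the global optimum.** Under a second-order condition on the optimal value (Assumption 1), a reparametrized neADMM converges linearly from every start in the domain. It needs no convexity, differentiability of the data or saddle point. With the Gaussian kernel it needs no problem constants as input (Theorem 1).
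- **A strategy that creates a saddle point and finds a safe penalty.** Under the same condition, at all but boundedly many iterations the reparametrized Lagrangian has a saddle point whose growth modulus is at least three times the current penalty (Lemma 4).
- **A sharp theorem for unmodified neADMM.** If in addition the original Lagrangian has a saddle point with growth modulus $\mu$, every penalty $\rho<\mu$ gives linear convergence, and any $\rho>\mu$ can fail (Theorem 3).
- **Generic validity.** Assumption 1 holds for almost every feasible perturbation of a semialgebraic problem. It also holds at a unique global minimizer satisfying the classical second-order conditions (Proposition 1).

Global block minimization is also required in [1], but it is more expensive than the steps of most methods for stationary points. Our bounds count iterations, and their constants depend on the problem.

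Section 2 gives the method and its analysis, Section 3 gives examples and problem classes, and Section 4 concludes.

## 2 Reparametrized Nonlinear Equality-constrained ADMM

### 2.1 Algorithms

Throughout, each $F_i:\mathbb R^{m_i}\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc) with bounded domain, and each $f_j$ is continuous. The two ends of link $e$ are
$$t_e=f_{2e-1}(x_e)\in\mathbb R^{d_e},\qquad s_e=f_{2e}(x_{e+1})\in\mathbb R^{d_e}.$$
Write $z=z(x)=(t,s)$ and $r=t-s$. The part $z_i=(s_{i-1},t_i)$ depends only on $x_i$. Terms with link index $0$ or $n+1$ are omitted. Let $B_e$ be a closed ball of positive radius containing all values of $t_e$ and $s_e$ on $\operatorname{dom}F$.

For functions $h=(h_1,\dots,h_n)$, called *prices*, define
$$F^h(x)=F(x)+\sum_e\big[h_e(t_e)-h_e(s_e)\big],\qquad L^h_\rho(x,y)=F^h(x)+\langle y,r\rangle+\frac\rho2|r|^2 .$$
The function $F^h$ is block separable and equals $F$ at feasible points. We write $\nabla h(t)=(\nabla h_e(t_e))_e$.

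Prices are built from the kernel
$$K_N(a,a')=\exp\Big(-\frac{|a|^2+|a'|^2}{2}\Big)\sum_{j=0}^N\frac{\langle a,a'\rangle^j}{j!},\qquad N\in\mathbb N\cup\{\infty\}.$$
For $N=\infty$ this is the Gaussian kernel. Let $\mathcal H$, with norm $\|\cdot\|$, be the product over the links of the associated reproducing kernel Hilbert spaces. We use three standard facts [16, Chapter 4]:

- $h_e(a)=\langle h_e,K_N(\cdot,a)\rangle$.
- Each factor of $\mathcal H$ contains $p(a)\exp(-|a|^2/2)$ for every polynomial $p$ of degree at most $N$.
- The derivatives of $h_e$ of order at most three are bounded on $B_e$ by a constant times $\|h\|$.

**Algorithm 1.** Choose $x^0=\tilde x^0\in\operatorname{dom}F$, any $y^0$, any $\rho_0>0$ and a fixed order of the blocks. Set $h^0=0$. For $k=0,1,\dots$:

1. *Sweep.* Starting from $x^k$, minimize $L^{h^k}_{\rho_k}(\cdot,y^k)$ over each block in turn. Call the result $x^{k+1}$.
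2. *Probe.* With $\tilde z^k=z(\tilde x^k)$, choose
$$\tilde x^{k+1}\in\arg\min_x\ F^{h^k}(x)-2\rho_k|z(x)-\tilde z^k|^2 .$$
3. *Prices and penalty.* With $g^k_e=K_N(\cdot,\tilde t_e^{k+1})-K_N(\cdot,\tilde s_e^{k+1})$, set
$$h^{k+1}=h^k+\rho_kg^k,\qquad \frac1{\rho_{k+1}}=\frac1{\rho_k}+\|g^k\|^2+|\tilde z^{k+1}-\tilde z^k|^2 .$$
4. *Multiplier.* Set $y^{k+1}=y^k+\rho_kr^{k+1}-\rho_k\nabla g^k(t^{k+1})$.

The probe splits into independent block problems. Its quadratic term is negative, so it searches for points at which $F^{h^k}$ grows too slowly. The last term in Step 4 cancels the change in the slope of the prices at the current iterate. For finite $N$ the prices have a fixed number of coefficients. For $N=\infty$, each $h_e^k$ is a combination of at most $2k$ Gaussians.

**Lemma 1 (Well defined).** Every subproblem of Algorithm 1 has a solution.

*Proof.* Its objective is proper and lsc with bounded domain. □

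### 2.2 Convergence Analysis

Shifting the constraints by $b$ and tilting the objective by $\xi$ gives the optimal value
$$v(b,\xi)=\min\{F(x)+\langle\xi,t\rangle:\ t-s=b\}. \tag{2}$$
The minimum is attained whenever it is finite. Let $p^*=v(0,0)$.

**Assumption 1 (Regularity).** The function $v$ is finite near the origin, and there are vectors $\lambda,t^*$ and a quadratic form $q$ such that
$$v(b,\xi)=p^*-\langle\lambda,b\rangle+\langle t^*,\xi\rangle+q(b,\xi)+o(|b|^2+|\xi|^2).$$

This assumption allows a positive duality gap and any number of local minima. It is in force for the rest of Section 2. Fix a global solution $x^*$, and put
$$z^*=(t^*,t^*),\qquad u=z-z^*,\qquad \lambda^k=y^k+\nabla h^k(t^k),$$
$$\mathrm{err}_k=|z^k-z^*|+|F(x^k)-p^*|+|\lambda^k-\lambda| .$$

**Theorem 1 (Convergence properties).** Under Assumption 1 there is a finite $N_0$, depending only on the problem, with the following property. Let $N_0\le N\le\infty$. Then there are $\theta\in(0,1)$ and $C$, depending only on the problem, $N$, $\rho_0$ and $y^0$, such that every run of Algorithm 1 satisfies:

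1. *Residual convergence.* $|z^k-z^*|=O(\theta^k)$. Hence $|r^k|$ and $|z^{k+1}-z^k|$ are $O(\theta^k)$.
2. *Objective convergence.* $|F(x^k)-p^*|=O(\theta^k)$, and every cluster point of $(x^k)$ is a global solution of (1).
3. *Dual variable convergence.* $|\lambda^k-\lambda|=O(\theta^k)$.
4. *Iteration bound.* For every $\varepsilon\in(0,1)$, at most $C(1+\log(1/\varepsilon))$ indices $k$ have $\mathrm{err}_k>\varepsilon$.

The implied constants in items 1–3 may depend on the run. The proof is completed in Section 2.4. We begin with consequences of Assumption 1.

**Lemma 2 (Sensitivity).**

(a) There is $\gamma>0$ with $F(x)\ge p^*+\gamma|u|^2$ for all feasible $x$. In particular, $z(x^*)=z^*$.

(b) For small $b$, any minimizer $x(b)$ of (2) with $\xi=0$ satisfies $|u(x(b))|=O(|b|)$ and $F(x(b))=p^*-\langle\lambda,b\rangle+O(|b|^2)$.

(c) If $h_e\in C^2(B_e)$ for all $e$ and $F^h(x)+\langle y,r\rangle\ge p^*$ on $\operatorname{dom}F$, then $y+\nabla h(t^*)=\lambda$.

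*Proof.* For all $x$ and $\xi$,
$$F(x)+\langle\xi,t\rangle\ge v(t-s,\xi). \tag{3}$$
For (a), take $\xi=-\eta(t-t^*)$ with a small fixed $\eta>0$. Since $t$ is bounded, (3) gives $F(x)\ge p^*+(\eta-C\eta^2)|t-t^*|^2$.

For (b), the value estimate is part of Assumption 1. At $x=x(b)$, (3) gives $\langle\xi,t-t^*\rangle\ge-C(|b|^2+|\xi|^2)$ for small $\xi$. If $b\ne0$, take $\xi$ of length $|b|$ opposite to $t-t^*$ and use $s=t-b$. The case $b=0$ follows from (a).

For (c), inserting $x(b)$ gives $\langle y+\nabla h(t^*)-\lambda,b\rangle\ge-C|b|^2$ for all small $b$. □

Next we show that suitable prices exist. Step 1 of the proof is in the spirit of second-order epi-derivatives [17, Chapter 13]. Step 2 is the classical splitting of a quadratic form (compare [18]). Step 3 adapts the splitting of strictly positive functions in [14] to a function with a zero.

**Theorem 2 (Existence of prices).** Under Assumption 1 there are $\mu^\circ>0$ and polynomials $p_e$ such that the prices $h^\circ_e(a)=p_e(a)\exp(-|a|^2/2)$ satisfy
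$$F^{h^\circ}(x)\ge p^*+\mu^\circ|u|^2\quad\text{for all }x. \tag{4}$$

*Proof.* In Steps 1–3, $t$ and $s$ denote the components of the centered vector $u$. Call $u$ feasible if $t=s$. Define
$$\varphi_i(u_i)=\min\{F_i(x_i):z_i(x_i)=z_i^*+u_i\}-F_i(x_i^*)+\langle\lambda_i,t_i\rangle-\langle\lambda_{i-1},s_{i-1}\rangle$$
and $\varphi(u)=\sum_i\varphi_i(u_i)$. Each $\varphi_i$ is proper and lsc with bounded domain. Optimality of $x^*$ gives $\varphi_i(0)=0$. We have $\varphi(u)\ge\gamma|u|^2$ for feasible $u$, and
$$\hat v(b,\xi):=\min\{\varphi(u)+\langle\xi,t\rangle:t-s=b\}=q(b,\xi)+o(|b|^2+|\xi|^2).$$

*Step 1: quadratic minorants of the blocks.* Write
$$q(b,\xi)=q_0(b)+\langle\xi,Ab\rangle-\tfrac12\langle\xi,M\xi\rangle .$$
Concavity of $\hat v(0,\cdot)$ gives $M\succeq0$. For $\epsilon>0$ and $b=t-s$, put
$$Q^\epsilon(u)=\max_\xi\Big\{q(b,\xi)-\langle\xi,t\rangle-\frac\epsilon2|\xi|^2\Big\}-\epsilon|u|^2 .$$
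This is a quadratic form, and the maximizing $\xi$ is linear in $u$. Inserting that $\xi$ into $\varphi(u)\ge\hat v(b,\xi)-\langle\xi,t\rangle$ shows that
$$\varphi\ge Q^\epsilon\quad\text{near }0. \tag{5}$$
As $\epsilon\downarrow0$, $Q^\epsilon(u)$ increases to $Q(u)=\sup_\xi\{q(b,\xi)-\langle\xi,t\rangle\}\in\mathbb R\cup\{+\infty\}$.

Suppose $Q(u)<\infty$. The supremum is then attained at some $\xi$ with $t=Ab-M\xi$. For small $\tau>0$, let $u(\tau)$ attain $\hat v(\tau b,\tau\xi)$. For every $\zeta$,
$$\hat v(\tau b,\tau(\xi+\zeta))\le\hat v(\tau b,\tau\xi)+\tau\langle\zeta,t(\tau)\rangle .$$
Dividing by $\tau^2$ gives
$$\liminf_{\tau\downarrow0}\langle\zeta,t(\tau)/\tau\rangle\ge\langle\zeta,t\rangle-\tfrac12\langle\zeta,M\zeta\rangle .$$
Scaling $\zeta$ toward zero removes the last term. Since $\zeta$ is arbitrary, $t(\tau)/\tau\to t$. Hence
$$u(\tau)/\tau\to u,\qquad\varphi(u(\tau))/\tau^2\to Q(u). \tag{6}$$
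If $u$ is feasible, so is $u(\tau)$. Thus $Q(u)\ge\gamma|u|^2$ for all feasible $u$.

Let $E_iu_i$ be the vector whose $i$th block is $u_i$ and whose other blocks vanish. We claim that
$$\sum_iQ(E_iu_i)\ge Q(u). \tag{7}$$
Assume the left side is finite, and let $u^{(i)}(\tau)$ be the path (6) for $E_iu_i$. For $j\ne i$, its $j$th block is $o(\tau)$. Since $\varphi_j=\varphi\circ E_j$, (5) gives $\varphi_j(u^{(i)}_j(\tau))\ge-o(\tau^2)$. Therefore
$$\limsup_{\tau\downarrow0}\varphi_i(u_i^{(i)}(\tau))/\tau^2\le Q(E_iu_i).$$
The vector with blocks $u_i^{(i)}(\tau)$ equals $\tau u+o(\tau)$. Applying (5) to it gives $Q^\epsilon(u)\le\sum_iQ(E_iu_i)$. Letting $\epsilon\downarrow0$ proves (7).

The open sets $\{u:\sum_iQ^\epsilon(E_iu_i)>0\}$ increase as $\epsilon\downarrow0$. By (7) they cover the compact set of feasible unit vectors, so one of them contains it. Fix that $\epsilon$, and put $R_i(u_i)=Q^\epsilon(E_iu_i)-\delta|u_i|^2$ with $\delta>0$ small. Then $\sum_iR_i$ is positive definite on the feasible subspace, and $\varphi_i\ge R_i+\delta|u_i|^2$ near $0$.

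*Step 2: local prices.* Define
$$P_e(a)=-\min\Big\{\sum_{i\le e}R_i(u_i):\ s_j=t_j\ (j<e),\ t_e=a\Big\}.$$
The objective is positive definite in the free variables $t_1,\dots,t_{e-1}$, as one sees by setting $a$ and all later blocks to zero. So $P_e$ is a quadratic form.

We have $R_i(u_i)+P_i(t_i)-P_{i-1}(s_{i-1})\ge0$. For $i\le n$ this follows from the definition of $P_i$. For $i=n+1$ it follows from positivity of $\sum_iR_i$. Consequently,
$$\varphi_i(u_i)+P_i(t_i)-P_{i-1}(s_{i-1})\ge\delta|u_i|^2\quad\text{near }0. \tag{8}$$

*Step 3: global prices.* We construct smooth functions $\psi_e$, equal to $P_e$ near $0$, such that:

- $(\mathrm I_e)$ $\ \varphi_e(u_e)+\psi_e(t_e)-\psi_{e-1}(s_{e-1})>0$ whenever $u_e\ne0$.
- $(\mathrm{II}_e)$ $\ \sum_{i>e}\varphi_i(u_i)-\psi_e(s_e)>0$ whenever $(u_i)_{i>e}\ne0$ and $t_j=s_j$ for all $j>e$.

Lemma 2(a) gives $(\mathrm{II}_0)$. Assume $(\mathrm{II}_{e-1})$, and set
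$$U(a)=\min_s\{\varphi_e(s,a)-\psi_{e-1}(s)\},$$
$$W(a)=\min\Big\{\sum_{i>e}\varphi_i(u_i):s_e=a,\ t_j=s_j\ (j>e)\Big\}.$$
Both functions are lsc with values in $\mathbb R\cup\{+\infty\}$, and finite values are attained. By $(\mathrm{II}_{e-1})$, $U(a)+W(a)>0$ for $a\ne0$. At $a=0$, each of the two problems has value zero and the origin as its only minimizer. To see this, set the variables of the other problem to zero in $(\mathrm{II}_{e-1})$.

For small $a\ne0$ we have $-U(a)<P_e(a)<W(a)$. Indeed, suppose $U(a^\nu)\le-P_e(a^\nu)$ along nonzero $a^\nu\to0$. By boundedness and lower semicontinuity, the corresponding minimizers tend to $0$. Then (8) gives $U(a^\nu)+P_e(a^\nu)\ge\delta|a^\nu|^2$ for large $\nu$, a contradiction. The argument for $W$ is the same, using the sum of (8) over $i>e$.

Choose an open ball about $0$ on which these strict inequalities hold for $a\ne0$. By lower semicontinuity, every point outside this ball has a neighborhood on which some constant lies strictly between $-U$ and $W$. Choose these neighborhoods disjoint from a smaller ball about $0$. A smooth partition of unity combines $P_e$ and the constants into a function $\psi_e$ that equals $P_e$ near $0$ and satisfies $-U<\psi_e<W$ away from $0$. Together with the uniqueness at $a=0$, this gives $(\mathrm I_e)$ and $(\mathrm{II}_e)$.

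By $(\mathrm I_1),\dots,(\mathrm I_n)$ and $(\mathrm{II}_n)$, each function $\varphi_i+\psi_i(t_i)-\psi_{i-1}(s_{i-1})$ is positive away from $0$. It is lsc, has bounded domain, and satisfies (8). It is therefore at least $2\mu^\circ|u_i|^2$ everywhere, for some $\mu^\circ>0$.

*Step 4: approximation.* Return to the original coordinates and put $\hat h_e(a)=\psi_e(a-t_e^*)+\langle\lambda_e,a\rangle$. Summing over the blocks gives $F^{\hat h}\ge p^*+2\mu^\circ|u|^2$.

Polynomials are dense in $C^2(B_e)$, and so are their products with $\exp(-|a|^2/2)$. A small gradient error at $t_e^*$ can be removed by adding $\langle c,a-t_e^*\rangle\exp(-|a|^2/2)$ with small $c$. Hence there is $h^\circ$ of the stated form such that $d=h^\circ-\hat h$ satisfies $\nabla d(t^*)=0$ and $|\nabla^2d_e|\le2\mu^\circ$ on $B_e$. Taylor's formula gives $|F^{h^\circ}-F^{\hat h}|\le\mu^\circ|u|^2$ on $\operatorname{dom}F$, and (4) follows. □

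Let $N_0$ be the largest degree of the $p_e$. From now on $N\ge N_0$, so $h^\circ\in\mathcal H$. Unless stated otherwise, constants depend only on the problem, $N$, $\rho_0$ and $y^0$.

### 2.3 A Strategy for Updating the Prices and $\rho$

The probe resembles loss-augmented inference in large-margin learning [19], and the penalty rule is of AdaGrad type [20]. We first show that the penalty stays away from zero. Write $\tilde u^k=\tilde z^k-z^*$.

**Lemma 3 (Bounded prices and penalty).** There are $C$ and $\underline\rho>0$ such that $\|h^k\|\le C$ and $\underline\rho\le\rho_k\le\rho_0$ for all $k$, and
$$\sum_k\big(|\tilde u^k|^2+\|g^k\|^2\big)\le C .$$

*Proof.* Let $a_k=1/\rho_{k+1}-1/\rho_k\ge0$. Comparing the probe with $x^*$ gives
$$F^{h^k}(\tilde x^{k+1})\le p^*+2\rho_k|\tilde z^{k+1}-\tilde z^k|^2 .$$
By the reproducing property, the left side equals $F^{h^\circ}(\tilde x^{k+1})+\langle h^k-h^\circ,g^k\rangle$. Using (4) and expanding the price update, we get
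$$\|h^{k+1}-h^\circ\|^2+2\mu^\circ\rho_k|\tilde u^{k+1}|^2\le\|h^k-h^\circ\|^2+4\rho_k^2a_k. \tag{9}$$

The derivative bound for $\mathcal H$ implies $\|g^k\|\le C|\tilde t^{k+1}-\tilde s^{k+1}|$. Hence
$$a_k\le C\big(|\tilde u^{k+1}|^2+|\tilde u^k|^2\big). \tag{10}$$
In particular, $a_k$ is bounded, so
$$\rho_k^2a_k=(1+\rho_ka_k)(\rho_k-\rho_{k+1})\le C(\rho_k-\rho_{k+1}).$$
Summing (9) now bounds both $\|h^k\|$ and $\sum_k\rho_k|\tilde u^{k+1}|^2$.

Since $\rho_k$ is nonincreasing, (10) gives $\sum_k\rho_ka_k\le C$. Therefore
$$\rho_0/\rho_k=\prod_{j<k}(1+\rho_ja_j)\le\exp(C).$$
This is the lower bound on $\rho_k$. With it, the two weighted sums give the remaining claims. □

Define the Lagrangian gap
$$G_h(x)=F^h(x)+\langle\lambda-\nabla h(t^*),r\rangle-p^* .$$
Call an index $k$ *good* if
$$G_{h^k}(x)\ge\tfrac32\rho_k|u|^2\quad\text{for all }x\in\operatorname{dom}F. \tag{11}$$
At a good index, $(x^*,\lambda-\nabla h^k(t^*))$ is a saddle point of $L_0^{h^k}$ with quadratic growth.

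**Lemma 4 (Safe penalty).** At most $C$ indices are not good.

*Proof.* By Lemma 3, it suffices to find $\delta>0$, independent of the run, such that $k$ is good whenever $|\tilde u^k|+|\tilde u^{k+1}|\le\delta$.

Suppose there is no such $\delta$. Then there are bounded $h^\nu\in\mathcal H$, numbers $\rho_\nu\in[\underline\rho,\rho_0]$, points $c^\nu\to z^*$, and minimizers $x^\nu$ of $F^{h^\nu}-2\rho_\nu|z-c^\nu|^2$, such that $z(x^\nu)\to z^*$ and (11) fails for $(h^\nu,\rho_\nu)$. The third derivatives of the prices are uniformly bounded. By the Arzelà–Ascoli theorem we may assume that $h_e^\nu\to h_e$ in $C^2(B_e)$ and $\rho_\nu\to\rho>0$.

Cluster points of $(x^\nu)$ satisfy the constraints, so $\liminf F(x^\nu)\ge p^*$. Passing to the limit in the minimality of $x^\nu$ gives
$$F^h(x)-2\rho|u|^2\ge p^*\quad\text{on }\operatorname{dom}F.$$
Lemma 2(c) yields $\nabla h(t^*)=\lambda$, so $G_h\ge2\rho|u|^2$.

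With $d=h^\nu-h$,
$$|G_{h^\nu}-G_h|=\Big|\sum_e\big[d_e(t_e)-d_e(s_e)-\langle\nabla d_e(t_e^*),t_e-s_e\rangle\big]\Big|\le\tfrac12\max_e\sup_{B_e}|\nabla^2d_e|\;|u|^2 .$$
Thus $G_{h^\nu}\ge(2\rho-o(1))|u|^2$ uniformly in $x$. So (11) holds for large $\nu$, a contradiction. □

### 2.4 Analysis on Convergence Rate

#### 2.4.1 One Sweep

One end of each link belongs to the block that is updated first. Let $\alpha_e$ be the deviation of that end from $t_e^*$, and let $\beta_e$ be the deviation of the other end. Then $|u|^2=|\alpha|^2+|\beta|^2$ and $|r|=|\alpha-\beta|$. We use a Lyapunov function of the kind known from convex ADMM [2, 21], with quadratic growth taking the place of convexity.

**Lemma 5 (Descent and error bound).** Let $h$ be $C^2$, suppose $G_h\ge\frac\mu2|u|^2$, and let $0<\rho<\mu$. Let $x^+$ result from one sweep on $L_\rho^h(\cdot,y)$ started at $x\in\operatorname{dom}F$. Put
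$$w=y+\nabla h(t^*)-\lambda,\quad w^+=w+\rho r^+,\quad\sigma=\tfrac12\rho(\mu+\rho),\quad D=|u^+|^2+|\beta|^2 .$$
Then
$$|w^+|^2+\sigma|\beta^+|^2\le|w|^2+\sigma|\beta|^2-\tfrac12\rho(\mu-\rho)D, \tag{12}$$
$$2\rho\,G_h(x^+)\le|w|^2+\rho^2D. \tag{13}$$
If $|w|$, $\rho$ and all $\sup_{B_e}|\nabla^2h_e|$ are at most $\Lambda$, then also
$$|w|^2\le C_\Lambda D, \tag{14}$$
where $C_\Lambda$ depends only on $\Lambda$ and the problem.

*Proof.* On link $e$, the earlier block sees the old $\beta_e$ and the later block sees the new $\alpha_e^+$. Compare each block minimizer with the corresponding block of an arbitrary $x'\in\operatorname{dom}F$, and add the inequalities:
$$
\begin{aligned}
&G_h(x^+)+\langle w,r^+\rangle+\tfrac\rho2\big(|\alpha^+-\beta|^2+|r^+|^2\big)\\
&\qquad\le G_h(x')+\langle w,r'\rangle+\tfrac\rho2\big(|\alpha'-\beta|^2+|\alpha^+-\beta'|^2\big).
\end{aligned}\tag{15}
$$
Take $x'=x^*$, multiply by $2\rho$, and drop $|\alpha^+-\beta|^2$. This gives
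$$|w^+|^2+2\rho\,G_h(x^+)\le|w|^2+\rho^2\big(|\alpha^+|^2+|\beta|^2\big),$$
which implies (13). Inserting $2G_h(x^+)\ge\mu(|\alpha^+|^2+|\beta^+|^2)$ gives (12).

For (14), take $x'=x(b)$ with $b=-\eta w$, where $\eta\Lambda$ is small enough for Lemma 2(b). That lemma and Taylor's formula give $G_h(x')+|u'|^2\le C|b|^2$. Since $G_h(x^+)\ge0$ and $|r^+|^2\le2D$, (15) yields
$$\eta|w|^2\le|w|\sqrt{2D}+C\eta^2|w|^2+CD .$$
Here $C$ depends only on $\Lambda$ and the problem. Fixing $\eta\le1/(2C)$ proves (14). □

#### 2.4.2 The Whole Sequence

We do not need the prices to converge linearly. Because of Step 4, their motion enters the multiplier error only through a product with the current primal error.

*Proof of Theorem 1.* Put
$$w^k=y^k+\nabla h^k(t^*)-\lambda,\qquad V_k=|w^k|^2+2\rho_k^2|\beta^k|^2,\qquad D_k=|u^{k+1}|^2+|\beta^k|^2 .$$
With $w^+=w^k+\rho_kr^{k+1}$, Steps 3 and 4 give
$$w^{k+1}=w^++\rho_k\big(\nabla g^k(t^*)-\nabla g^k(t^{k+1})\big).$$
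Thus $|w^{k+1}-w^+|\le\epsilon_k|u^{k+1}|$, where $\epsilon_k=C\|g^k\|$. Set $\eta_k=4\epsilon_k^2/\underline\rho^2$. Lemma 3 gives $\sum_k\eta_k\le C$. If $\eta_k\le1$, Young's inequality gives
$$|w^{k+1}|^2\le(1+\eta_k)|w^+|^2+\tfrac12\underline\rho^2|u^{k+1}|^2 .$$

If $k$ is good, (12) with $\mu=3\rho_k$ reads
$$|w^+|^2+2\rho_k^2|\beta^{k+1}|^2\le V_k-\rho_k^2D_k. \tag{16}$$
Since $\rho_{k+1}\le\rho_k$, every good $k$ with $\eta_k\le1$ satisfies
$$V_{k+1}\le(1+\eta_k)V_k-\tfrac12\underline\rho^2D_k. \tag{17}$$

By Lemma 4 and the bound on $\sum_k\eta_k$, there are at most $C$ other indices. At each of them $|w^{k+1}|\le|w^k|+C$, so $V_{k+1}\le2V_k+C$. Combining this with (17) gives $\sup_kV_k\le C$.

We may therefore apply (14) with one fixed $\Lambda$. It gives $V_k\le CD_k$ at every good index. By (17), there is $c\in(0,1/2)$ such that
$$V_{k+1}\le(1+\eta_k-2c)V_k$$
for all good $k$ with $\eta_k\le1$.

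Call $k$ *contracting* if it is good and $\eta_k\le c$. At most $J\le C$ indices are not contracting. At a contracting index,
$$V_{k+1}\le(1-c)V_k .$$
At such an index, (16) and (13) also give $D_k+G_{h^k}(x^{k+1})\le CV_k$. Since the prices have bounded first and second derivatives,
$$|F(x^{k+1})-p^*|\le G_{h^k}(x^{k+1})+C|u^{k+1}|,\qquad|\lambda^{k+1}-\lambda|\le|w^{k+1}|+C|u^{k+1}| .$$
As $V_k$ is bounded, it follows that $\mathrm{err}_{k+1}\le C\sqrt{V_k}$.

The contracting indices form at most $J+1$ intervals of consecutive integers. On each interval, $V_k$ starts below $C$ and decreases geometrically. Each interval therefore contains at most $C(1+\log(1/\varepsilon))$ indices with $\mathrm{err}_{k+1}>\varepsilon$. This proves item 4.

The last interval is infinite, which proves the rates in items 1–3 with $\theta=\sqrt{1-c}$. Finally, any cluster point of $(x^k)$ satisfies the constraints, and its objective value is at most $p^*$ by lower semicontinuity. □

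### 2.5 Relationship to the Original neADMM

If the probe is omitted, with $h^k=g^k=0$ and $\rho_k=\rho$, Algorithm 1 is the neADMM of [1], and $\lambda^k=y^k$. Lemma 5 then gives a corrected form of the main theorem of [1], with a linear rate.

**Theorem 3 (Unmodified neADMM).** Suppose Assumption 1 holds and, for some $y^*$ and $\mu>0$,
$$F(x)+\langle y^*,r\rangle\ge p^*+\frac\mu2|z-z^*|^2\quad\text{for all }x .$$
If $0<\rho<\mu$, then from any $x^0\in\operatorname{dom}F$ and any $y^0$, neADMM satisfies $\mathrm{err}_k=O(\theta^k)$ for some $\theta<1$, and $y^k\to y^*$. For every pair $\rho>\mu>0$, there is a problem satisfying these hypotheses on which neADMM has a nonoptimal fixed point.

*Proof.* Lemma 2(c) gives $y^*=\lambda$. Apply Lemma 5 with $h=0$. By (12), $V_k=|y^k-\lambda|^2+\sigma|\beta^k|^2$ is nonincreasing. Hence (14) applies and gives $V_k\le CD_k$. Now (12) gives geometric decay of $V_k$. As above, (12) and (13) give $\mathrm{err}_{k+1}\le C\sqrt{V_k}$.

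For the second claim, use the scalar constraint $x_1=x_2$. Let $F_1=F_2$ have domain $[-1,1]\cup\{2\}$, with values $Ma^2$ on $[-1,1]$ and $2\mu$ at $2$, where $M\ge\mu/2$. The growth condition holds with $y^*=0$, and $v$ is quadratic near the origin. Moreover,
$$\min_{a\in\mathbb R}\Big\{Ma^2+\frac\rho2(a-2)^2\Big\}=\frac{4M\rho}{2M+\rho}>2\mu$$
for large $M$. So $(x_1,x_2,y)=(2,2,0)$ is a fixed point, with objective value $4\mu>p^*=0$. □

## 3 Applications

### 3.1 Two Examples

**Example 1 (A saddle point is not enough).** Minimize $x_1$ subject to $(x_1,x_1^2)=(x_2,2-x_2^2)$. The convexity and concavity conditions of [1] hold. The feasible points are $\pm(1,1)$, so $p^*=-1$. For $y^*=(-\frac12,\frac14)$ the Lagrangian is
$$\tfrac14(x_1+1)^2+\tfrac14(x_2+1)^2-1,$$
so a saddle point exists.

Start neADMM at $x=(1,1)$ and $y=(-\frac12,-\frac14)$. Up to a constant, each block minimizes
$$(a-1)^2\Big(-\frac14+\frac\rho2\big(1+(a+1)^2\big)\Big).$$
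For $\rho>1/2$ the unique minimizer is $a=1$. The iteration never moves, and the objective stays at $1$. Thus the objective convergence asserted in [1, Theorem 1] fails.

The same happens if both variables are restricted to $[-2,2]$. Proposition 1(b) below then shows that our Theorem 1 applies.

**Example 2 (No constant penalty works from every start).** Use the constraint $x_1=x_2$. Let $F_1(a)=F_2(a)=a^2$ on $[-1,1]$, let $F_1(5)=F_2(5)=1$ and $F_1(\pm2)=-2$, and let all other values be $+\infty$. The unique solution is the origin, and $v$ is quadratic near $(0,0)$.

For $\rho\ge1$, the point $(x_1,x_2,y)=(5,5,0)$ is fixed by neADMM. Indeed, each block objective equals $1$ at $5$ and is at least $5/2$ elsewhere.

For $\rho<1$, no run converges to the solution. Suppose one did. Average the inequalities comparing $x_1^{k+1}$ with $2$ and with $-2$, using weights under which the mean of these two points is $x_1^{k+1}$. The multiplier cancels, and the limit reads $0\le-2+2\rho$, a contradiction.

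By Theorem 1, Algorithm 1 with $N=\infty$ converges linearly to the solution from every admissible start.

### 3.2 Semialgebraic and Smooth Problems

The generic viewpoint below follows [23].

**Proposition 1.** Let the standing conditions of Section 2.1 hold.

(a) Suppose all $F_i$ and $f_j$ are semialgebraic. For every $(b,\xi)$ outside a Lebesgue null set, problem (2) is either infeasible or satisfies Assumption 1.

(b) Suppose the $f_j$ are $C^2$, and each $F_i$ is a $C^2$ function restricted to a compact set defined by finitely many $C^2$ equations and inequalities. Suppose (1) has a unique global minimizer, at which linear independence of the active constraint gradients, strict complementarity and second-order sufficiency hold. Then Assumption 1 holds.

*Proof.* (a) By the Tarski–Seidenberg theorem, $v$ is semialgebraic. Its domain is therefore a finite union of cells on each of which $v$ is $C^2$ [22]. The cells that are not open form a null set. Problem (2) has the form (1), and its own value function is $v(b+\cdot,\xi+\cdot)$. This function is $C^2$ near the origin whenever $(b,\xi)$ lies in an open cell.

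(b) By the sensitivity theorem [24], for small $(b,\xi)$ there is a locally unique Karush–Kuhn–Tucker pair, and it is a $C^1$ function of $(b,\xi)$. In particular, $\limsup v(b,\xi)\le p^*$ as $(b,\xi)\to0$. By compactness and uniqueness, global minimizers of (2) tend to $x^*$. By linear independence, their multipliers exist and converge as well. They thus coincide with that pair for small $(b,\xi)$. The envelope formula $\nabla v=(-\lambda(b,\xi),t(b,\xi))$ shows that $v$ is $C^2$. □

Part (a) permits $\ell_0$ and $\ell_1$ terms, bounded integer variables inside blocks, and constraint maps built from maxima. It says nothing if the feasible shifts $b$ themselves form a null set.

For example, the 1-bit compressive sensing model in [1] is semialgebraic and has the links $1=|x|^2$, $x=w$ and $Y\phi w=z$, where the first block is a single point. After the variables are restricted to large boxes, all small shifts are feasible. Theorem 1 then applies to almost every small perturbation of that model.

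### 3.3 General Separable Coupling

Consider minimizing
$$\sum_{i=1}^{n+1}\big[F_i(x_i)+\langle\zeta_i,c_i(x_i)\rangle\big]\quad\text{subject to}\quad\sum_{i=1}^{n+1}c_i(x_i)=a,$$
with semialgebraic data, $F_i$ as before and continuous $c_i$. Let $\bar v(a,\zeta)$ be the optimal value.

Give blocks $2,\dots,n$ an additional variable $s_{i-1}$ in a sufficiently large ball. Set
$$t_1=c_1(x_1),\qquad t_i=s_{i-1}+c_i(x_i)\ \ (2\le i\le n),\qquad s_n=a-c_{n+1}(x_{n+1}).$$
This is a problem of the form (1). For small $b$, its value function is
$$v(b,\xi)=\bar v\Big(a+\sum_eb_e,\ \big(\zeta_i+\textstyle\sum_{e\ge i}\xi_e\big)_i\Big)-\sum_{j<e}\langle\xi_e,b_j\rangle .$$
As in Proposition 1(a), $\bar v$ is $C^2$ near almost every point of its domain. Hence Theorem 1 covers this reformulation for almost every $(a,\zeta)$ at which the problem is feasible.

## 4 Conclusions

A saddle point alone does not make neADMM converge to a global solution. For problems with bounded domains that satisfy Assumption 1, one additional global minimization per block and iteration removes the need for both a saddle point and convexity, and gives a linear rate. Assumption 1 is generic for semialgebraic problems in the sense of Proposition 1. We have not bounded $N_0$ or the rate constants in terms of the problem dimensions, and we have not treated inexact subproblems.
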